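# A Short Convergence Proof for Parameter-Agnostic Error Feedback with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback lets distributed training use biased compression, and normalization lets it run without knowledge of smoothness constants. Sadiev et al. (2025) combined the two with five kinds of momentum. They proved the rates $\widetilde{\mathcal O}(T^{-1/4})$ for Polyak momentum, $\widetilde{\mathcal O}(T^{-2/7})$ for implicit gradient transport, and $\widetilde{\mathcal O}(T^{-1/3})$ for STORM and two Hessian-corrected schemes. We derive all five theorems from one short argument, with the same algorithms, schedules and output rule. The argument treats each client separately: an induction shows that its momentum tracks its gradient, and the triangle inequality carries this estimate through the compressor. It needs no Lyapunov function, no unrolled recursion and no independence between clients. The resulting bound has explicit constants and depends on the compression parameter through $1/\alpha$ in place of $1/\alpha^2$.

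## 1 Introduction

When many clients train a model together, sending gradients can cost more than computing them. Contractive compressors such as TopK reduce this cost, but their bias can prevent convergence. Error feedback (Seide et al., 2014) corrects for the bias. In the variant EF21 (Richtárik et al., 2021), each client keeps an estimate of its gradient and transmits compressed corrections to it.

The usual stepsizes for EF21 depend on smoothness constants, which are seldom known. Sadiev et al. (2025) removed this dependence by normalizing the update and letting the stepsize and momentum parameter decay polynomially. Their main result consists of five theorems, one for each momentum rule.

Each theorem has its own proof, which follows three errors: the compression error, the local momentum error and the averaged momentum error. The first two enter a Lyapunov function. The third is expanded into sums of products, which are estimated by Lemma 15 of Fatkhullin et al. (2023a).

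Most of this work can be avoided. The five bounds involve the number $n$ of clients explicitly only through $1/\sqrt n+1/\alpha^2$, which lies between $1/\alpha^2$ and $2/\alpha^2$. Cancellation of noise across clients is therefore unnecessary, and it suffices to study one client. For one client, all five rules satisfy the same scalar inequality.

## 2 Contributions

◆ **One recursion for five momentum variants.** In every variant, the momentum error is a running average, with weight $\eta_t$, of vectors with mean $\mathcal O(\sqrt{\eta_t})$ and variance $\mathcal O(1)$. Its mean square thus satisfies $a_{t+1}\le(1-\eta_t)a_t+\mathcal O(\eta_t^2)$, and induction gives $a_t=\mathcal O(\eta_t)$.

◆ **Compression handled by the triangle inequality.** Since each local momentum error already decays at the required rate, we treat the momentum as an inexact gradient supplied to EF21. Neither the averaged momentum error nor the momentum increments are needed. The outcome is Theorem 1, which implies Theorems 1–5 of Sadiev et al. (2025). Table 1 compares the proofs.

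◆ **A refinement for independent clients.** The explicit estimates in the appendix of Sadiev et al. (2025) attach the logarithm only to noise divided by $\sqrt n$, a feature that their theorem statements suppress. Theorem 2 recovers it from the same lemmas. It is not needed for Theorem 1.

**Table 1.** Ingredients of the two analyses.

| | Sadiev et al. (2025) | Theorem 1 |
|---|---|---|
| Convergence proofs | five | one |
| Error sequences | three | two |
| Lyapunov function | yes | no |
| Unrolling and an external sum-of-products lemma | yes | no |
| Series to bound from above | four to six per method | the harmonic series |
| Independence between clients | used | not used |

## 3 Related Work

**Error feedback.** Richtárik et al. (2021) analyzed EF21 through the distance between a client's estimate and its true gradient, and Fatkhullin et al. (2021) extended the method to mini-batch gradients. We return to that distance. The three-error analysis comes from Fatkhullin et al. (2023b), who added momentum to EF21. Khirirat et al. (2024) treated the normalized method. The algorithms and rates studied here are due to Sadiev et al. (2025). The only later treatment of these theorems that we know is the dissertation of Sadiev (2026), whose Appendix F again has a separate convergence proof for each method.

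**Normalization.** The one-step inequality in Lemma 1 is the standard descent inequality for normalized updates. It goes back, up to constants, to Cutkosky and Mehta (2020).

**Stochastic momentum algorithms.** Besides Polyak momentum, the rules considered are implicit gradient transport (Arnold et al., 2019; Cutkosky and Mehta, 2020), STORM (Cutkosky and Orabona, 2019), and the Hessian corrections of Salehkaleybar et al. (2022) and Tran and Cutkosky (2022). The cancellations in Lemma 3 are the ones these rules were designed to produce.

The induction in Lemma 4 is of the classical type of Chung (1954). Mokhtari et al. (2020) and Zhang et al. (2020) used such mean-square estimates for momentum in stochastic Frank–Wolfe methods. Common descriptions of several estimators also appear in Luo et al. (2026) and in Chayti and Jaggi (2026). The latter describe a correction by its bias and variance, and then unroll the error for a single machine with constant stepsize. Our contribution is the reduction of all five distributed theorems to these elementary tools.

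**Parameter-agnostic algorithms.** Hübler et al. (2024) analyzed normalized Polyak momentum with problem-independent schedules. He et al. (2025) covered Polyak, extrapolated and recursive momentum using potential functions. Both works concern a single machine without compression.

## 4 Preliminaries

### 4.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the natural logarithm. A bar denotes an average over clients, as in $\bar L=\frac1n\sum_iL_i$. We set $g/\|g\|=0$ when $g=0$.

The history of the algorithm through the computation of $g^t$ is $\mathcal F_t$. We put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and
$$\operatorname{sd}_t(X)=\big(\mathbb E_t\|X-\mathbb E_tX\|^2\big)^{1/2}.$$
The quantity $\operatorname{sd}_t$ satisfies the triangle inequality, and $\operatorname{sd}_t(X)^2\le\mathbb E_t\|X\|^2$.

### 4.2 Problem Formulation

The goal is to find an approximately stationary point of the possibly nonconvex function
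$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x;\xi),\qquad x\in\mathbb R^d.$$
Client $i$ samples from $\mathcal D_i$, and these distributions may differ arbitrarily.

### 4.3 Assumptions

The conditions below hold for all $i$ and all $x,y,u\in\mathbb R^d$. Every method uses the first four.

**Assumption 1.** For some $\alpha\in(0,1]$, each compressor satisfies $\mathbb E\|\mathcal C(u)-u\|^2\le(1-\alpha)\|u\|^2$.

**Assumption 2.** $f^{\inf}=\inf_xf(x)>-\infty$.

**Assumption 3.** $\nabla f_i$ is $L_i$-Lipschitz.

**Assumption 4.** $\mathbb E\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_g^2$.

The remaining three are imposed only where Table 2 lists them.

**Assumption 5.** $\nabla^2f_i$ exists and is $L_{h,i}$-Lipschitz.

**Assumption 6.** $\nabla^2f_i$ exists, $\mathbb E\nabla^2f_i(x;\xi)=\nabla^2f_i(x)$, and $\mathbb E\|(\nabla^2f_i(x;\xi)-\nabla^2f_i(x))u\|^2\le\sigma_h^2\|u\|^2$.

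**Assumption 7.** $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le L_{\mathrm{ms},i}^2\|x-y\|^2$.

When Assumption 7 is imposed, we take $L_i=L_{\mathrm{ms},i}$, for which Assumption 3 holds by Jensen's inequality.

These conditions add nothing to those of Sadiev et al. (2025). Their variance bounds are printed with centers $\nabla f,\nabla^2f$ and used with centers $\nabla f_i,\nabla^2f_i$. Either version implies ours, because the mean of a random vector minimizes the mean squared distance to it. Their Theorem 4 does not list our Assumption 3, but its bound contains $\bar L$ and its proof invokes that assumption. We do not need their separate Lipschitz constants $L$ and $L_h$ for $\nabla f$ and $\nabla^2f$.

## 5 EF21 Methods with Five Momentum Updates

**Algorithm 1** (Sadiev et al., 2025). Choose any $x^0,v_i^0,g_i^0\in\mathbb R^d$, and write $g^t=\frac1n\sum_ig_i^t$. For $t=0,1,\dots$, the server performs the first update below and each client performs the other two:
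$$
\begin{aligned}
x^{t+1}&=x^t-\gamma_t\,g^t/\|g^t\|,\\
v_i^{t+1}&=(1-\eta_t)(v_i^t+h_i^t)+\eta_t\nabla f_i(y^t;\xi_i^{t+1}),\\
g_i^{t+1}&=g_i^t+\mathcal C_i^{t+1}(v_i^{t+1}-g_i^t).
\end{aligned}
$$
Table 2 specifies the query point $y^t$ and the correction $h_i^t$ in terms of
$$p^t=x^{t+1}-x^t,\qquad\theta_t=\frac{1-\eta_t}{\eta_t},\qquad q_t\sim\mathcal U(0,1).$$

**Table 2.** The five momentum rules.

| Rule | $y^t$ | $h_i^t$ | Further assumptions | $r$ |
|---|---|---|---|---|
| SGDM | $x^{t+1}$ | $0$ | none | $1/4$ |
| IGT | $x^{t+1}+\theta_tp^t$ | $0$ | 5 | $2/7$ |
| RHM | $x^{t+1}$ | $\nabla^2f_i(x^t+q_tp^t;\xi_i^{t+1})p^t$ | 6 | $1/3$ |
| HM | $x^{t+1}$ | $\nabla^2f_i(x^{t+1};\xi_i^{t+1})p^t$ | 5, 6 | $1/3$ |
| MVR | $x^{t+1}$ | $\nabla f_i(x^{t+1};\xi_i^{t+1})-\nabla f_i(x^t;\xi_i^{t+1})$ | 7 | $1/3$ |

With $r$ from the table and any $\gamma_0>0$, the schedules of Sadiev et al. (2025) are
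$$\eta_t=s_t^{2r},\qquad\gamma_t=\gamma_0s_t^{1-r},\qquad\text{where } s_t=\frac2{t+2}.\tag{1}$$
The output $\tilde x^T$ equals $x^t$, for $0\le t<T$, with probability proportional to $\gamma_t$.

Randomness is fresh in the usual sense. For each $i$, the sample $\xi_i^{t+1}\sim\mathcal D_i$, the number $q_t$ and the history $\mathcal F_t$ are independent, and $\mathcal C_i^{t+1}$ is independent of $(\mathcal F_t,v_i^{t+1})$. The initial vectors are deterministic; if they are random, condition on them. The proof of Theorem 1 is unchanged if RHM uses a second sample for the Hessian, or a separate $q_t$ for each client.

## 6 Convergence Theorems

Put $\rho=\sqrt{1-\alpha}$ and $\Delta_t=f(x^t)-f^{\inf}$. The initial quantity in the bounds of Sadiev et al. (2025) is
$$V_0=\Delta_0+\frac{2\gamma_0}{1-\rho}(\mathcal V_0+\rho\,\mathcal U_0),\qquad\mathcal V_0=\frac1n\sum_i\|g_i^0-v_i^0\|,\qquad\mathcal U_0=\frac1n\sum_i\|v_i^0-\nabla f_i(x^0)\|.$$
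We collect the noise and smoothness constants in
$$M_i=\sigma_g+\gamma_0(L_i+\sigma_h)+\gamma_0^2L_{h,i},\qquad M=\frac1n\sum_iM_i.$$
Here $\sigma_h$ is read as $0$ for rules that do not use Assumption 6, and $L_{h,i}$ as $0$ for rules that do not use Assumption 5.

**Theorem 1.** *Run Algorithm 1 with any rule of Table 2 and the schedule (1). Suppose that Assumptions 1–4 and the further assumptions for that rule hold. Then, for every $T\ge1$,*
$$\mathbb E\|\nabla f(\tilde x^T)\|\le\frac1{T^r}\left(\frac{3V_0}{\gamma_0}+\frac{43M}{\alpha}\log(T+1)\right).$$

Theorems 1–5 of Sadiev et al. (2025) assert the bound $\widetilde{\mathcal O}\big((V_0/\gamma_0+N)/T^r\big)$, with $N$ as in Table 3. In every row $M/\alpha\le N$ term by term, because $\alpha\le1$. Hence Theorem 1 implies all five, including their dependence on every parameter.

**Table 3.** Comparison of constants, with $\kappa=1/\sqrt n+1/\alpha^2$.

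| Rule (their theorem) | $N$ | $M$ |
|---|---|---|
| SGDM (1) | $\sigma_g\kappa+\gamma_0(L+\bar L/\alpha^2)$ | $\sigma_g+\gamma_0\bar L$ |
| IGT (2) | $\sigma_g\kappa+\gamma_0(L+\bar L/\alpha^2)+\gamma_0^2(L_h+\bar L_h/\alpha^2)$ | $\sigma_g+\gamma_0\bar L+\gamma_0^2\bar L_h$ |
| RHM (3) | $(\sigma_g+\gamma_0\sigma_h)\kappa+\gamma_0(L+\bar L/\alpha^2)$ | $\sigma_g+\gamma_0\sigma_h+\gamma_0\bar L$ |
| HM (4) | $(\sigma_g+\gamma_0\sigma_h)\kappa+\gamma_0(L+\bar L/\alpha^2)+\gamma_0^2(L_h+\bar L_h/\alpha^2)$ | $\sigma_g+\gamma_0\sigma_h+\gamma_0\bar L+\gamma_0^2\bar L_h$ |
| MVR (5) | $\sigma_g\kappa+\gamma_0(L+\bar L_{\mathrm{ms}}+\bar L_{\mathrm{ms}}/\alpha^2)$ | $\sigma_g+\gamma_0\bar L_{\mathrm{ms}}$ |

The gain from $1/\alpha^2$ to $1/\alpha$ is not specific to our argument. The original proofs also give it if $\rho/(1-\rho)$ is bounded by $2/\alpha$.

When the clients sample independently, the logarithm can be separated from the cost of compression.

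**Theorem 2.** *In the setting of Theorem 1, suppose that $q_t$ is shared by the clients and that $\xi_1^{t+1},\dots,\xi_n^{t+1},q_t,\mathcal F_t$ are mutually independent. Let $M_\star$ be $M$ with $\sigma_g,\sigma_h$ replaced by $\sigma_g/\sqrt n,\sigma_h/\sqrt n$. Then, for every $T\ge1$,*
$$\mathbb E\|\nabla f(\tilde x^T)\|\le\frac1{T^r}\left(\frac{3V_0}{\gamma_0}+11M_\star\log(T+1)+\frac{180\sqrt{1-\alpha}}{\alpha}M\right).$$

The last term vanishes when there is no compression. Appendices A and B prove Theorem 1, and Appendix C proves Theorem 2.

## 7 Conclusion

The five guarantees for normalized EF21 have one explanation. Each momentum rule estimates the local gradient to accuracy $\mathcal O(\sqrt{\eta_t})$, and error feedback preserves this accuracy, on weighted average, up to a factor $\mathcal O(1/\alpha)$. Since $\gamma_t\sqrt{\eta_t}=2\gamma_0/(t+2)$, the accumulated error is logarithmic, while the stepsizes sum to at least $\gamma_0T^r$.

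**Future work.** The momentum rule enters only through Lemma 3, so another rule can be treated by checking the two bounds stated there. We have not determined whether the logarithm is necessary for these schedules.

## References

S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, N. Le Roux (2019). Reducing the variance in online optimization by transporting past gradients. *NeurIPS*.

E. M. Chayti, M. Jaggi (2026). Randomized momentum transport with cheap predictors. arXiv:2610.13789.

K. L. Chung (1954). On a stochastic approximation method. *Annals of Mathematical Statistics* 25.

A. Cutkosky, H. Mehta (2020). Momentum improves normalized SGD. *ICML*. arXiv:2002.03305.

A. Cutkosky, F. Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.

I. Fatkhullin, A. Barakat, A. Kireeva, N. He (2023a). Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. *ICML*.

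I. Fatkhullin, I. Sokolov, E. Gorbunov, Z. Li, P. Richtárik (2021). EF21 with bells & whistles: six algorithmic extensions of modern error feedback. arXiv:2110.03294.

I. Fatkhullin, A. Tyurin, P. Richtárik (2023b). Momentum provably improves error feedback! *NeurIPS*. arXiv:2305.15155.

C. He, Z. Lu, D. Sun, Z. Deng (2025). Complexity of normalized stochastic first-order methods with momentum under heavy-tailed noise. arXiv:2506.11214.

F. Hübler, J. Yang, X. Li, N. He (2024). Parameter-agnostic optimization under relaxed smoothness. *AISTATS*.

S. Khirirat, A. Sadiev, A. Riabinin, E. Gorbunov, P. Richtárik (2024). Error feedback under $(L_0,L_1)$-smoothness: normalization and momentum. arXiv:2410.16871.

Z. Luo, A. Upadhyay, M. B. Sahin, S. B. Moon, A. Makur, A. Hashemi (2026). Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388.

A. Mokhtari, H. Hassani, A. Karbasi (2020). Stochastic conditional gradient methods: from convex minimization to submodular maximization. *JMLR* 21.

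P. Richtárik, I. Sokolov, I. Fatkhullin (2021). EF21: a new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*.

A. Sadiev (2026). *From Imperfect Information to Controlled Steps: Stochastic Optimization under Heavy-Tailed Noise and Compression*. PhD dissertation, KAUST. arXiv:2611.11459.

A. Sadiev, Y. Demidovich, I. Sokolov, G. Malinovsky, S. Khirirat, P. Richtárik (2025). Improved convergence in parameter-agnostic error feedback through momentum. arXiv:2511.14501.

S. Salehkaleybar, S. Khorasani, N. Kiyavash, N. He, P. Thiran (2022). Momentum-based policy gradient with second-order information. arXiv preprint.

F. Seide, H. Fu, J. Droppo, G. Li, D. Yu (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*.

H. Tran, A. Cutkosky (2022). Better SGD using second-order momentum. *NeurIPS*.

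M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, A. Karbasi (2020). One sample stochastic Frank–Wolfe. *AISTATS*. arXiv:1910.04322.

---

# Supplementary Materials

## A Key Inequalities

The sequences $\gamma_t$ and $\eta_t$ decrease, $\eta_0=1$, and $\|p^t\|\le\gamma_t$. Since $r\le1/3$, the schedule (1) satisfies
$$\gamma_t\le\gamma_0\eta_t,\qquad\gamma_t\sqrt{\eta_t}=\gamma_0s_t,\qquad\eta_t(1-\eta_t/2)\le\eta_{t+1}.\tag{2}$$
The last inequality follows from $\eta_{t+1}/\eta_t\ge s_{t+1}/s_t\ge1-s_t/2\ge1-\eta_t/2$. We also have
$$\sum_{t=0}^{T-1}s_t\le2\log(T+1),\qquad\sum_{t=0}^{T-1}\gamma_t\ge T\gamma_{T-1}\ge\gamma_0T^r,\qquad\frac1{1-\rho}=\frac{1+\rho}\alpha\le\frac2\alpha.\tag{3}$$

The first lemma sums the descent inequality. It treats the initial step separately, because $v_i^0$ is arbitrary and $V_0$ does not contain $\mathcal U_0$ when $\alpha=1$.

**Lemma 1 (Descent).** *Under Assumptions 2 and 3,*
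$$\sum_{t=0}^{T-1}\gamma_t\|\nabla f(x^t)\|\le3\Delta_0+\frac{3\bar L}2\sum_{t=0}^{T-1}\gamma_t^2+2\sum_{t=1}^{T-1}\gamma_t\|g^t-\nabla f(x^t)\|.$$

*Proof.* Any vectors $a,g$ satisfy $\langle a,g/\|g\|\rangle\ge\|g\|-\|g-a\|\ge\|a\|-2\|g-a\|$. As $\nabla f$ is $\bar L$-Lipschitz, it follows that
$$\gamma_t\|\nabla f(x^t)\|\le\Delta_t-\Delta_{t+1}+\tfrac{\bar L}2\gamma_t^2+2\gamma_t\|g^t-\nabla f(x^t)\|.$$
Sum over $1\le t<T$. The differences $\Delta_t-\Delta_{t+1}$ contribute at most $\Delta_1$, so it remains to bound $\gamma_0\|\nabla f(x^0)\|+\Delta_1$.

Put $A=\Delta_0+\bar L\gamma_0^2/2$. The same inequality, applied to a step from $x^0$ with $\nabla f(x^0)$ in place of $g^0$, gives $\gamma_0\|\nabla f(x^0)\|\le A$. For the actual step, smoothness gives $\Delta_1\le A+\gamma_0\|\nabla f(x^0)\|\le2A$. The two terms total at most $3A$. ∎

**Lemma 2 (Summing a contraction).** *If nonnegative numbers satisfy $a_{t+1}\le\rho a_t+b_t$ for $t\ge0$, then*
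$$\sum_{t=1}^T\gamma_ta_t\le\frac1{1-\rho}\Big(\rho\gamma_0a_0+\sum_{t=0}^{T-1}\gamma_tb_t\Big).$$

*Proof.* Call the left side $S$. Summing $\gamma_{t+1}a_{t+1}\le\rho\gamma_ta_t+\gamma_tb_t$ over $0\le t<T$ gives $S\le\rho(\gamma_0a_0+S)+\sum_{t<T}\gamma_tb_t$. ∎

## B Convergence Proof for Theorem 1

### B.1 Error bound I: momentum

Let $e_i^t=v_i^t-\nabla f_i(x^t)$. Subtracting $\nabla f_i(x^{t+1})$ from the momentum update gives
$$e_i^{t+1}=(1-\eta_t)e_i^t+\eta_tz_i^t,\tag{4}$$
where
$$z_i^t=\nabla f_i(y^t;\xi_i^{t+1})-\nabla f_i(x^{t+1})+\theta_t\big(h_i^t+\nabla f_i(x^t)-\nabla f_i(x^{t+1})\big).$$
The vectors $x^{t+1}$, $y^t$ and $e_i^t$ are $\mathcal F_t$-measurable.

**Lemma 3.** *For each of the five rules and every $t\ge0$,*
$$\operatorname{sd}_t(z_i^t)\le M_i\qquad\text{and}\qquad\|\mathbb E_tz_i^t\|\le M_i\sqrt{\eta_t}.$$

*Proof.* Every rule satisfies $(\mathbb E_t\|h_i^t\|^2)^{1/2}\le(L_i+\sigma_h)\gamma_t$. For SGDM and IGT, $h_i^t=0$. For MVR, this is Assumption 7. For HM and RHM, it follows from $\|\nabla^2f_i\|\le L_i$ and Assumption 6, after conditioning on $q_t$. Since $\theta_t\gamma_t\le\gamma_0$ by (2),
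$$\operatorname{sd}_t(z_i^t)\le\sigma_g+\theta_t\operatorname{sd}_t(h_i^t)\le\sigma_g+\gamma_0(L_i+\sigma_h)\le M_i.$$

We turn to the mean. Under Assumption 5, the Taylor remainder
$$Z(u)=\nabla f_i(x^{t+1}+u)-\nabla f_i(x^{t+1})-\nabla^2f_i(x^{t+1})u$$
satisfies $\|Z(u)\|\le\frac12L_{h,i}\|u\|^2$. The cases are as follows.

- **SGDM.** $\mathbb E_tz_i^t=\theta_t(\nabla f_i(x^t)-\nabla f_i(x^{t+1}))$ has norm at most $L_i\gamma_t/\eta_t=\gamma_0L_i\sqrt{\eta_t}$.
- **IGT.** $\mathbb E_tz_i^t=Z(\theta_tp^t)+\theta_tZ(-p^t)$, since the Hessian terms cancel. As $\theta_t^2+\theta_t\le\eta_t^{-2}$, its norm is at most $L_{h,i}\gamma_t^2/\eta_t^2=\gamma_0^2L_{h,i}\sqrt{\eta_t}$.
- **HM.** $\mathbb E_tz_i^t=\theta_tZ(-p^t)$ has norm at most $L_{h,i}\gamma_t^2/\eta_t=\gamma_0^2L_{h,i}\eta_t\le\gamma_0^2L_{h,i}\sqrt{\eta_t}$.
- **RHM and MVR.** $\mathbb E_tz_i^t=0$, because $\mathbb E_th_i^t=\nabla f_i(x^{t+1})-\nabla f_i(x^t)$. For MVR this is unbiasedness, and for RHM it follows from $\mathbb E_th_i^t=\int_0^1\nabla^2f_i(x^t+qp^t)p^t\,dq$. ∎

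From here on, the choice of rule plays no role.

**Lemma 4.** *For every $t\ge1$, we have $\mathbb E\|e_i^t\|^2\le4M_i^2\eta_t$, and hence $\mathbb E\|e_i^t\|\le2M_i\sqrt{\eta_t}$.*

*Proof.* Split (4) into its conditional mean and variance. Convexity of $\|\cdot\|^2$ and Lemma 3 give
$$
\begin{aligned}
\mathbb E_t\|e_i^{t+1}\|^2&=\|(1-\eta_t)e_i^t+\eta_t\mathbb E_tz_i^t\|^2+\eta_t^2\operatorname{sd}_t(z_i^t)^2\\
&\le(1-\eta_t)\|e_i^t\|^2+2M_i^2\eta_t^2.
\end{aligned}
$$
If the claim holds at $t$, or if $t=0$ so that $1-\eta_t=0$, then by (2)
$$\mathbb E\|e_i^{t+1}\|^2\le4M_i^2\eta_t(1-\eta_t)+2M_i^2\eta_t^2=4M_i^2\eta_t(1-\eta_t/2)\le4M_i^2\eta_{t+1}.$$
This proves both the base case and the induction step. ∎

### B.2 Error bound II: compression

Assumption 1 and Jensen's inequality give
$$\mathbb E\|g_i^{t+1}-v_i^{t+1}\|\le\rho\,\mathbb E\|g_i^t-v_i^{t+1}\|.\tag{5}$$
Since $\|g_i^t-v_i^{t+1}\|\le\|g_i^t-\nabla f_i(x^t)\|+L_i\gamma_t+\|e_i^{t+1}\|$, we obtain
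$$\mathbb E\|g_i^{t+1}-\nabla f_i(x^{t+1})\|\le\rho\,\mathbb E\|g_i^t-\nabla f_i(x^t)\|+L_i\gamma_t+2\,\mathbb E\|e_i^{t+1}\|.$$
By (2) and Lemma 4, the last two terms total at most $5M_i\sqrt{\eta_t}$. Therefore $R_t=\frac1n\sum_i\mathbb E\|g_i^t-\nabla f_i(x^t)\|$ satisfies
$$R_{t+1}\le\rho R_t+5M\sqrt{\eta_t},\qquad R_0\le\mathcal V_0+\mathcal U_0.\tag{6}$$

### B.3 Deriving the convergence rate

Take expectations in Lemma 1, use $\mathbb E\|g^t-\nabla f(x^t)\|\le R_t$, and apply Lemma 2 to (6). By (2), we have $\bar L\gamma_t^2\le M\gamma_t\sqrt{\eta_t}=M\gamma_0s_t$, so
$$\sum_{t=0}^{T-1}\gamma_t\,\mathbb E\|\nabla f(x^t)\|\le3\Delta_0+\frac{2\rho\gamma_0}{1-\rho}(\mathcal V_0+\mathcal U_0)+\Big(\frac32+\frac{10}{1-\rho}\Big)M\gamma_0\sum_{t=0}^{T-1}s_t.$$
The first two terms total at most $3V_0$. By (3), the third is at most $43M\gamma_0\log(T+1)/\alpha$. Dividing by $\sum_{t<T}\gamma_t\ge\gamma_0T^r$ proves Theorem 1. ∎

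## C Convergence Proof for Theorem 2

### C.1 Error bound I: momentum

The average $v^t=\frac1n\sum_iv_i^t$ follows the same momentum rule as a single client with objective $f$ and sample function $\frac1n\sum_if_i(x;\xi_i)$. By the triangle inequality, this client has smoothness constants $\bar L$, $\bar L_h$ and $\bar L_{\mathrm{ms}}$, where applicable. By independence, its noise levels are $\sigma_g/\sqrt n$ and $\sigma_h/\sqrt n$.

Lemmas 3 and 4 use only two facts about the iterates: $x^{t+1}$ is $\mathcal F_t$-measurable, and $\|p^t\|\le\gamma_t$. They therefore apply to this client and give
$$\mathbb E\|v^t-\nabla f(x^t)\|\le2M_\star\sqrt{\eta_t}\qquad(t\ge1).\tag{7}$$

### C.2 Error bound II: compression

By (4),
$$v_i^{t+1}-v_i^t=\nabla f_i(x^{t+1})-\nabla f_i(x^t)+\eta_t(z_i^t-e_i^t).$$
We have $L_i\gamma_t\le M_i\eta_t$ by (2) and $\mathbb E\|z_i^t\|\le2M_i$ by Lemma 3. Hence
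$$\mathbb E\|v_i^{t+1}-v_i^t\|\le\eta_t\big(3M_i+\mathbb E\|e_i^t\|\big).$$
The right side is at most $5M_i\eta_t$ for $t\ge1$ by Lemma 4, and it equals $3M_i+\|e_i^0\|$ for $t=0$.

Put $D_0=\mathcal V_0+\mathcal U_0$, and $D_t=\frac1n\sum_i\mathbb E\|g_i^t-v_i^t\|$ for $t\ge1$. Then (5) and the triangle inequality give
$$D_{t+1}\le\rho D_t+5\rho M\eta_t\qquad(t\ge0).\tag{8}$$

### C.3 Deriving the convergence rate

Since $r\ge1/4$, comparison with an integral yields
$$\sum_{t\ge0}\gamma_t\eta_t=\gamma_0\sum_{t\ge0}s_t^{1+r}\le\gamma_0(1+2/r)\le9\gamma_0.$$
By (7), $\mathbb E\|g^t-\nabla f(x^t)\|\le D_t+2M_\star\sqrt{\eta_t}$ for $t\ge1$. Insert this into Lemma 1, use $\bar L\gamma_t^2\le M_\star\gamma_0s_t$, and apply Lemma 2 to (8). The initial terms are the same as in Section B.3, so
$$\sum_{t=0}^{T-1}\gamma_t\,\mathbb E\|\nabla f(x^t)\|\le3V_0+\frac{11}2M_\star\gamma_0\sum_{t=0}^{T-1}s_t+\frac{90\rho}{1-\rho}M\gamma_0.$$
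Theorem 2 now follows from (3). ∎
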